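# How Much Can the Observation Matrix Help in Diffusion Posterior Sampling?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion samplers for a Bayes posterior simulate noisy observations of $H\theta$, where the matrix $H$ is chosen by the statistician. We study what this choice can achieve in linear regression with Gaussian design, sampling ratio $\delta$, noise variance $\sigma^2$ and a discrete Gaussian prior, assuming $\delta\log(1+\sigma^{-2})\le1$.

Let $H$ stack an arbitrary deterministic matrix and a multiple of the design, possibly varying in time. If $\delta>32\sigma^2$, no sampler that is stable in its driving noise can track the observation process. As $\sigma\to0$, the constant $32$ is exactly where $H=I$ meets a phase transition. A similar bound holds for well-conditioned matrices that depend arbitrarily on the design, when $\delta\ge50\sigma^2$ and $\delta\log(1+\sigma^{-2})$ is small. The main tool is a dimension-free bound on the posterior kurtosis.

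The obstruction is specific to linear observations of $\theta$. For small $\sigma$, a stable diffusion that also generates one auxiliary noisy copy of $\theta$ samples in normalized Wasserstein distance whenever $\sigma^2\le\delta\le c\,\sigma^2\log(1/\sigma)$. This order is optimal among stable samplers.

## 1 Introduction

Consider the linear model
$$y_0=X\theta+\sigma g_0,\qquad \theta\sim\pi_\Theta^{\otimes p},\qquad \pi_\Theta(k)\propto e^{-k^2/2}\quad(k\in\mathbb Z).$$
Here $X\in\mathbb R^{n\times p}$ has i.i.d. $\mathsf N(0,1/p)$ entries, $g_0\sim\mathsf N(0,I_n)$, and $n/p\to\delta$ with $\delta,\sigma$ fixed. We want to sample from the posterior $\mu_D$ given $D=(X,y_0)$.

Montanari and Wu [MW23] sample from regression posteriors by simulating noisy observations of $H\theta$. They use $H=X$ when $\delta$ is large. They use $H=I$ in a regime that requires $\delta/\sigma^2$ to be small (their Appendix F). Their general theorem allows any $H$, and they suggest using this freedom to simplify the computation of the drift.

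The possible choices are many: coordinates can be revealed in turn, or through random or spatially coupled measurements. We ask whether any such design removes the restriction on $\delta/\sigma^2$.

### 1.1 Observation processes and samplers that track them

A *linear observation process* is
$$\mathrm dy(t)=H(t)\theta\,\mathrm dt+\mathrm dG(t),\qquad 0\le t\le T,$$
where $G$ is a standard Brownian motion in $\mathbb R^N$ and $H$ is bounded and measurable in $t$. All of $N,T,H$ may depend on $p$ arbitrarily. We call the process *oblivious* if
$$H(t)^{\mathsf T}H(t)=Q(t)+q(t)X^{\mathsf T}X$$
for deterministic $Q(t)\succeq0$ and $q(t)\ge0$. There is no restriction on the rank, norm or structure of $Q$. Both choices in [MW23] are oblivious.

Let $\mathcal F_t$ be generated by $D$ and $(y(s))_{s\le t}$, and put $m(t)=\mathbb E[\theta|\mathcal F_t]$. The innovation process $B(t)=y(t)-\int_0^tH(s)m(s)\,\mathrm ds$ is a Brownian motion independent of $D$. A *sampler* is a measurable map $\Phi(D,B)\in\mathbb R^p$. Its *robust tracking error* is
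$$\mathsf{Err}(\Phi)=\lim_{a\downarrow0}\limsup_{p\to\infty}\frac1p\,\mathbb E\sup_{\|\beta\|_{\rm CM}\le a\sqrt p}\|\Phi(D,B+\beta)-\theta\|^2,$$
where $\beta(0)=0$ and $\|\beta\|_{\rm CM}^2=\int_0^T\|\dot\beta\|^2\mathrm dt$.

If $\mu_D^{\rm alg}$ is the law of the output, then $\mathbb E\,W_2(\mu_D,\mu_D^{\rm alg})^2/p\le\mathsf{Err}(\Phi)+o(1)$. The guarantees of [MW23] are proved through this coupling, and their hypotheses control $\mathsf{Err}$ (Corollary 4.2). Our lower bounds concern $\mathsf{Err}$ and place no restriction on running time.

### 1.2 Contributions

**A decay inequality.** Given any Gaussian linear observation of $\theta$ with precision at least $I$, additional isotropic precision $\gamma$ reduces the mean square error by a factor of at least $e^{\gamma/8}$ (Section 3).

**A barrier for all oblivious processes.** If $\delta>32\sigma^2$ and $\delta\log(1+\sigma^{-2})\le1$, every sampler for an oblivious process has $\mathsf{Err}\ge\frac18\sqrt{\delta(\delta-32\sigma^2)}$. For small $\sigma$, the isotropic process has no phase transition below this constant. We also treat well-conditioned matrices that depend on $X$ (Section 4).

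**An example beyond the barrier.** For small $\sigma$, one auxiliary variable extends the range of stable diffusion sampling to $\delta/\sigma^2\asymp\log(1/\sigma)$, which is the optimal order (Section 5).

### 1.3 Notations

An *observation with precision* $P\succeq0$ is $P\theta+\mathsf N(0,P)$. Precisions of independent observations add. A *replica* is a conditionally independent draw from the posterior. We write $\mathsf{Ent}$ for entropy, $\mathsf I$ for mutual information, and "w.h.p." for probability $1-o_p(1)$. We write $\mathsf{mmse}(A,\tau)$ for the minimum mean square error per coordinate, given $X$ and an observation with precision $A+\tau X^{\mathsf T}X$. By Poisson summation, $\pi_\Theta$ has variance below $1$ and entropy above $1.418$.

## 2 Further related work

Algorithmic stochastic localization was introduced in [EAMS22], and general observation processes are discussed in [Mon23]. For regression with $H=I$, Cui, Yu and Liu [CYL24] obtain a smoothed KL guarantee for noise levels below the threshold of approximate message passing (AMP).

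Phase transitions along a sampling path were studied with physics methods in [MRTS07] and by Ghio, Dandi, Krzakala and Zdeborová [GDKZ23]. The latter compare isotropic Gaussian noise with random erasures. The closest rigorous result is due to Huang, Montanari and Pham [HMP24], who show that their threshold for spherical spin glasses is optimal within a class of generalized localization processes. In our setting the side information is an arbitrary matrix, so there is no explicit scalar potential to examine. The barrier comes from the integrality of the prior.

For product priors, the entropy formula in Appendix B is due to [RP19, BKM+19], and formulas for general priors are postulated in [Ree17]. We prove the uniform version we need by combining the row-by-row approach of [RP19] with adaptive interpolation [BM19]. Regev and Stephens-Davidowitz [RS17] show that centered lattice Gaussians have kurtosis at least $3$. Theorem 1 is an upper bound, averaged over a random center.

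The oracle in Section 5 runs AMP and then a locally convergent iteration, as in [CFM23, EAMS22, MW23]. Symbol-flipping noise appears in [Mon23]. Proposition 5.1 is an overlap gap argument in the style of [GZ22, EAMS23].

## 3 A general decay inequality

**Theorem 1.** *Let $Y$ be an observation of $\theta\sim\pi_\Theta^{\otimes p}$ with deterministic precision $P\succeq I$. Put $m_i=\mathbb E[\theta_i|Y]$ and $V_i=\operatorname{Var}(\theta_i|Y)$. Then, for every $i$,*
$$\mathbb E(\theta_i-m_i)^4\le5\,\mathbb EV_i^2,\qquad \mathbb EV_i\le8\,\mathbb EV_i^2,\qquad \mathsf{Ent}(\theta_i|Y)\le4\,\mathbb EV_i.$$
*Moreover, $\gamma\mapsto e^{\gamma/8}\,\mathsf{mmse}(P+\gamma I,0)$ is non-increasing on $[0,\infty)$.*

The proof is in Appendix A. The constant $8$ is optimal, by (C.1).

To see how this will be used, let $\mathcal E(\gamma)=\mathsf{mmse}(A+\gamma I,0)$. The error in the regression problem should be a stable solution of $E=\mathcal E(\delta/(\sigma^2+E))$. Stability means $\delta|\mathcal E'|\le(\sigma^2+E)^2$. Theorem 1 gives $|\mathcal E'|\ge E/8$ for every $A$, which excludes an interval of values of $E$.

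## 4 Main results: Linear observations

### 4.1 Oblivious processes

For $\delta>32\sigma^2$, let $E_-<E_+$ be the roots of $8(\sigma^2+E)^2=\delta E$. They lie in $(0,\delta/8)$, and
$$E_+-E_-=\tfrac18\sqrt{\delta(\delta-32\sigma^2)}.$$

**Theorem 2.** *Let $32\sigma^2<\delta\le1$ and let $J\subset(E_-,E_+)$ be a compact interval. Then*
$$\lim_{p\to\infty}\ \sup_{A\succeq0,\ \tau\ge\sigma^{-2}}\operatorname{Leb}\{\gamma\in[0,1]:\mathsf{mmse}(A+\gamma I,\tau)\in J\}=0,$$
*where the supremum is over deterministic $A$ and $\tau$.*

**Theorem 3.** *Assume $\delta>32\sigma^2$ and $\delta\log(1+\sigma^{-2})\le1$. For every oblivious process and every sampler,*
$$\mathsf{Err}(\Phi)\ge\tfrac18\sqrt{\delta(\delta-32\sigma^2)}.$$

The constant in Theorem 2 cannot be lowered.

**Proposition 4.1.** *Fix $s<32$. If $\sigma\le\sigma_0(s)$ and $\delta\le s\sigma^2$, then $\mathsf{mmse}(tI,\sigma^{-2})$ converges for every $t\ge0$ to a continuous, strictly decreasing function of $t$. Bayes AMP attains this limit as its number of iterations grows.*

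Thus, as $\sigma\to0$, no oblivious process postpones the phase transition beyond that of the identity. Proposition 4.1 concerns the accuracy of the drift; it does not assert a Lipschitz bound.

**Corollary 4.2.** *In the setting of Theorem 3, let $H$ be constant in time with $\liminf N/p>0$. Suppose the hypotheses of [MW23, Theorem 1] hold w.h.p., with failure probability $\eta=o(1)$ and all other constants independent of $p$. If the first Wasserstein bound of that theorem is at most $\xi$ w.h.p., then $(\xi+\sqrt{2\xi})^2\ge E_+-E_-$.*

**Remark 4.3 (Bounded support).** Fix $\delta,\sigma,J$. For all large $M$, Theorem 2 holds with $\pi_\Theta$ conditioned on $[-M,M]$. Theorem 3 then holds with the lower bound $|J|$.

Theorem 2, Proposition 4.1 and Remark 4.3 are proved in Appendix C. Theorem 3 and Corollary 4.2 are proved in Appendix D.

### 4.2 Design-dependent processes

**Theorem 4.** *For every $K\ge1$ there is $c_K>0$ with the following property. Assume $\delta\ge50\sigma^2$ and $\delta\log(1+\sigma^{-2})\le c_K$. Let $H(t)$ be any measurable function of $(X,t)$ such that*
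$$\lambda_{\max}(H(t)^{\mathsf T}H(t))\le K\,\lambda_{\min}(H(t)^{\mathsf T}H(t))\quad\text{for all }t.$$
*Then every sampler has $\mathsf{Err}(\Phi)\ge\sigma^2/500$.*

The proof is in Appendix D. Theorems 3 and 4 do not cover matrices that depend on $y_0$, or general ill-conditioned functions of $X$.

## 5 The use of an auxiliary variable

Let $z=\theta+e$, where the $e_i$ are i.i.d., independent of everything else, and
$$\mathbb P(e_i=1)=\mathbb P(e_i=-1)=\varepsilon,\qquad\mathbb P(e_i=0)=1-2\varepsilon,\qquad\varepsilon=\sigma^2\log^2(1/\sigma).$$
The definitions of Section 1.1 extend to linear observations of $(\theta,z)\in\mathbb R^{2p}$. The error is still measured on $\theta$.

Split $[p]$ into $\lceil\sigma^{-4}\rceil$ nearly equal blocks. We use a deterministic diagonal $H(t)$ with entries in $\{0,1\}$, in three stages:

1. Observe $z$ for a time $\Lambda$.
2. Observe the blocks of $\theta$ one after another, each for a time $\Lambda$.
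3. Observe all of $\theta$ for a time $T'$.

**Theorem 5.** *There are absolute constants $c,\sigma_0>0$ such that the following holds if $\sigma\le\sigma_0$ and $\sigma^2\le\delta\le c\sigma^2\log(1/\sigma)$. For every $\xi>0$, there are $\Lambda,T'$ and an Euler sampler for this process with $\mathsf{Err}(\Phi)\le\xi$. It uses $O(np)$ operations, counting the evaluation and inversion of fixed scalar functions at unit cost.*

Given $z$, almost every coordinate has a small variance, so $\mathbb EV_i^2\ll\mathbb EV_i$. This is the behavior that Theorem 1 rules out. In the range $32<\delta/\sigma^2\le c\log(1/\sigma)$, this sampler succeeds while every oblivious linear process for $\theta$ fails.

**Proposition 5.1.** *There are absolute constants $C,c,\sigma_0>0$ such that the following holds if $\sigma\le\sigma_0$, $\delta\ge C\sigma^2\log(1/\sigma)$ and $\delta\log(1+\sigma^{-2})\le1$. For every coupling of $(\theta,D)$ with a Brownian motion $B$ independent of $D$, and every $\Phi$, we have $\mathsf{Err}(\Phi)\ge c\,\delta/\log(1/\sigma)$.*

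These results are proved in Appendices E and F.

## Appendix A: Proof of Theorem 1

### A.1 Technical preliminaries

Suppose we add an observation with precision $\gamma Q$, and let $\Sigma$ be the posterior covariance of $\theta$. The standard Gaussian channel identities (see [GSV05, PP09]) are
$$\frac{\mathrm d}{\mathrm d\gamma}\mathsf{Ent}=-\frac12\mathbb E\operatorname{Tr}(Q\Sigma),\qquad\frac{\mathrm d}{\mathrm d\gamma}\mathbb E\Sigma=-\mathbb E[\Sigma Q\Sigma].\tag{A.1}$$
Here $\mathsf{Ent}$ is the conditional entropy of any discrete variable that determines $Q\theta$. We also use Prékopa's theorem: marginals and convolutions of log-concave functions are log-concave.

### A.2 The two-replica law

Let $\theta'$ be a replica, $v=\theta'-\theta$ and $c=(\theta+\theta')/2$. Condition on $v$, and define
$$b=Y-(P+I)c,\qquad Z(b)=\sum_{u\in\mathbb Z^p+v/2}e^{\langle b,u\rangle-\langle u,(P+I)u\rangle/2}.$$
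The terms of this sum are proportional to the posterior probabilities of the points $c+u$. Hence
$$\partial_i\log Z(b)=m_i-c_i,\qquad\partial_i^2\log Z(b)=V_i.$$
The function $Z$ is even and log-convex. The Hessian of $\log Z$ is periodic, hence bounded.

Write $Y=Pc+\zeta$, so that $b=\zeta-c$. For fixed $v$, the joint density of $(\theta,Y,\theta')$ is proportional to
$$e^{-\|c-v/2\|^2/2}\;e^{-\langle\zeta+Pv/2,\,P^{-1}(\zeta+Pv/2)\rangle/2}\;\frac{e^{\langle b,v\rangle/2}}{Z(b)}\ \propto\ \frac{e^{-\|c\|^2/2-\langle\zeta,P^{-1}\zeta\rangle/2}}{Z(\zeta-c)}.$$
So, given $v$, the vector $b$ has density proportional to $\rho(b)/Z(b)$. Here $\rho$ is the convolution of $\mathsf N(0,P)$ with the standard discrete Gaussian on $\mathbb Z^p+v/2$.

The density $\rho$ is even, and we claim it is log-concave. For $P=I$ it is a product of factors proportional to
$$\sum_{c\in\mathbb Z+v_i/2}e^{-c^2/2-(x+c)^2/2}=\sqrt\pi\,e^{-x^2/4}\Big(1+2\sum_{k\ge1}e^{-\pi^2k^2}\cos\big(\pi k(x+v_i)\big)\Big).$$
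The logarithm of the last factor has second derivative below $0.01$, which proves the claim in this case. For general $P\succeq I$, convolve with $\mathsf N(0,P-I)$.

By Prékopa's theorem, $a\mapsto\int\rho(b)/Z(b+a)\,\mathrm db$ is log-concave. It is also even, so it is maximal at $0$. Its second derivative in $a_i$ is therefore non-positive at $0$. Differentiating under the integral gives
$$\mathbb E[(m_i-c_i)^2\,|\,v]\le\mathbb E[V_i\,|\,v].\tag{A.2}$$

### A.3 Completing the proof

Let $\mu_4=\mathbb E[(\theta_i-m_i)^4|Y]$. Since $2v_i(c_i-m_i)=(\theta_i'-m_i)^2-(\theta_i-m_i)^2$, multiplying (A.2) by $v_i^2$ and averaging gives
$$\tfrac12\mathbb E[\mu_4-V_i^2]\le2\,\mathbb EV_i^2.$$
This is the first inequality. Because $v_i$ is an integer,
$$2\,\mathbb EV_i=\mathbb Ev_i^2\le\mathbb Ev_i^4=\mathbb E[2\mu_4+6V_i^2]\le16\,\mathbb EV_i^2.$$
This is the second.

Now increase only the $i$-th diagonal entry of $P$. By (A.1), $\mathbb EV_i$ decays at least as fast as $e^{-\gamma/8}$. Integrating the entropy identity over $\gamma\in[0,\infty)$ gives the third inequality. Finally, take $Q=I$ in (A.1) and use $\operatorname{Tr}\Sigma^2\ge\sum_iV_i^2$. ∎

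## Appendix B: Regression with arbitrary linear side information

Let $\omega$ be either $\theta$ or $(\theta,e)$. We are given three sources of information:

- a deterministic linear image of $\omega$ plus standard Gaussian noise;
- $\gamma\theta+W(\gamma)$, where $W$ is an independent Brownian motion;
- the first $k\le n$ rows $a_j$ of $X$, with responses of noise variance $1/\tau$.

Let $pF_k(\gamma)$ be the conditional entropy of $\omega$, and let $pM_k(\gamma)$ be the mean square error of $\theta$. Then $F_k'=-M_k/2$, and $M_k\le1$ is non-increasing in $\gamma$.

All estimates in B.1 and B.2 are uniform in the linear map, in $k$, in bounded $\gamma$, and in $\tau$ ranging over a compact subset of $(0,\infty)$.

### B.1 Concentration

Let $m_\gamma$ be the posterior mean of $\theta$, let $\theta'$ be a replica, and set
$$d_k(\gamma)=\mathbb E\Big|\tfrac1p\|\theta-m_\gamma\|^2-M_k(\gamma)\Big|+\tfrac1p\mathbb E\big|\langle\theta-m_\gamma,\theta'-m_\gamma\rangle\big|.$$

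**Lemma B.1.** *For every fixed $\Gamma$, $\int_0^\Gamma d_k(\gamma)\,\mathrm d\gamma\to0$.*

*Proof.* The second term is at most $(\mathbb E\operatorname{Tr}\Sigma^2)^{1/2}/p$. Its integral vanishes because $\int\mathbb E\operatorname{Tr}\Sigma^2\,\mathrm d\gamma\le p$ by (A.1).

For the first term, let $S(\gamma)$ be minus the log posterior probability of the true $\omega$. We show that $\operatorname{Var}S\le Cp$.

Given $X$, sufficiency reduces the observations to $Y=R\omega+g$, with $g$ standard Gaussian of dimension at most $2p$. If $\psi$ is the density of $Y$, then
$$S=-\log\mathbb P(\omega)+\|g\|^2/2+\log\psi(Y)+\text{const}.$$
The first two terms have variance $O(p)$. For the third we apply the Efron–Stein inequality.

Since $\nabla\log\psi(Y)=-\mathbb E[g|Y]$, the Gaussian Poincaré inequality bounds the contribution of $g$ by $2p$. Let $Y'$ be obtained by resampling $\omega_i$. From $\psi\ge\mathbb P(\omega_i=a)\,\psi(\cdot\,|\,\omega_i=a)$ we get $\mathbb E[\psi(Y')/\psi(Y);\,\omega_i=a]\le1$. Therefore
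$$\mathbb P\big(\psi(Y')\ge e^x\psi(Y)\big)\le\sum_a\min\{\mathbb P(\omega_i=a),e^{-x}\}\le Ce^{-x/2}.$$
As $(Y,Y')$ is exchangeable, each coordinate contributes $O(1)$.

It remains to control $\mathbb E[S|X]$. Deleting row $j$ changes it by at most $\tau\|a_j\|^2/2$. A second use of Efron–Stein completes the bound $\operatorname{Var}S\le Cp$.

Itô's formula gives the pointwise identity of [VW12]:
$$S(\gamma)-S(\gamma+\Delta)=\frac12\int_\gamma^{\gamma+\Delta}\|\theta-m_u\|^2\mathrm du+\int_\gamma^{\gamma+\Delta}\langle\theta-m_u,\mathrm dW(u)\rangle.$$
Hence the first integral has variance $O(p)$. Also, $\mathbb E\|m_u-m_\gamma\|^2=p(M_k(\gamma)-M_k(u))$. The first term of $d_k$ is thus at most
$$\frac C{\Delta\sqrt p}+4\sqrt{M_k(\gamma)-M_k(\gamma+\Delta)}.$$
Integrate over $\gamma$ and take $\Delta=p^{-1/3}$. ∎

### B.2 The entropy formula

Let $L(u)=\frac12\big(u/\tau-1-\log(u/\tau)\big)$ and $\mathcal U=[\tau/(1+\tau),\tau]$.

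**Lemma B.2.** $F_n(\gamma)=\max_{u\in\mathcal U}\{F_0(\gamma+\delta u)-\delta L(u)\}+o(1)$.

*Proof.* Let $i_k=p(F_{k-1}-F_k)$ be the information carried by row $k$. The Gaussian capacity bound and Jensen's inequality give $i_k\le\frac12\log(1+\tau M_{k-1})$.

This bound is asymptotically an equality along any sequence with $d_{k-1}\to0$. To see this, pass to a subsequence on which $\tau$ converges and $M_{k-1}\to M$. Let $\chi$ be the characteristic function of $\langle a_k,\theta-m_\gamma\rangle$, given $a_k$ and the earlier observations. Averaging over $a_k$ gives
$$\mathbb E\chi(\lambda)\to e^{-\lambda^2M/2},\qquad\mathbb E|\chi(\lambda)|^2=\mathbb Ee^{-\lambda^2\|\theta-\theta'\|^2/2p}\to e^{-\lambda^2M}.$$
So this conditional law converges weakly, in probability, to $\mathsf N(0,M)$. Lower semicontinuity of mutual information and Fatou's lemma give the matching lower bound on $i_k$.

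Define
$$r_k(\gamma)=\big|i_k(\gamma)-\tfrac12\log(1+\tau M_{k-1}(\gamma))\big|+\tau\big(M_{k-1}(\gamma)-M_{k-1}(\gamma+\tau/p)\big).$$
By the preceding paragraph and Lemma B.1, $\max_k\int_0^\Gamma r_k\to0$. For $u\in\mathcal U$ and $M=M_{k-1}(\gamma)$,
$$p\big[F_k(\gamma)-F_{k-1}(\gamma+u/p)\big]+L(u)=\Big[\frac{uM}2+L(u)-\frac12\log(1+\tau M)\Big]+O(r_k(\gamma)).\tag{B.1}$$
The bracket on the right is non-negative, and it vanishes at $u=\tau/(1+\tau M)$.

Draw $\gamma_n$ uniformly from $[\gamma,\gamma+\epsilon]$ and set $\gamma_{k-1}=\gamma_k+u_k/p$. We take either $u_k=u$ constant, or $u_k=\tau/(1+\tau M_{k-1}(\gamma_k))$. In both cases the map $\gamma_k\mapsto\gamma_{k-1}$ is increasing and does not shrink distances. Every $\gamma_k$ therefore has density at most $1/\epsilon$ on a fixed bounded interval, and $\mathbb Er_k(\gamma_k)\to0$ uniformly in $k$.

Sum (B.1) over $k$. The first choice gives the lower bound in the lemma. The second gives the upper bound, by convexity of $L$. Finally let $\epsilon\downarrow0$. ∎

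### B.3 Coordinatewise side information

Suppose now that $\tau=\sigma^{-2}$ and the side information is $\eta_i=(w_i,u_i)$, consisting of observations of $\theta_i$ and $z_i$ with precisions $t_i$ and $t_0$. Assume $t_i$ is constant on each of a fixed number of nearly equal blocks.

Given also $b=\gamma\theta_i+\sqrt\gamma\,G$ with $G\sim\mathsf N(0,1)$, the posterior of $(\theta_i,z_i)$ is proportional to
$$\mathbb P(\theta_i=x,z_i=z)\exp\big\{(b+w_i)x-(\gamma+t_i)x^2/2+u_iz-t_0z^2/2\big\}.\tag{B.2}$$
Let $f_\gamma(b,\eta_i)$ and $f^z_\gamma(b,\eta_i)$ be the means of $x$ and $z$.

Given $z-x$, the variable $x$ is a discrete Gaussian of precision at least $1$. The three possible centers lie in an interval of length $2$. So the variances under (B.2) are at most an absolute constant $V_0$, and both means are uniformly Lipschitz in $(b,\eta_i)$.

Let $\mathcal E(\gamma)$ be the expected variance of $x$, averaged over blocks. By (A.1), $|\mathcal E'|$ is the average squared variance. In particular $|\mathcal E'|\le V_0\mathcal E$.

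Bayes AMP starts from $m^0=0$, $\rho^{-1}=0$ and $E_0=\operatorname{Var}\pi_\Theta$. With $\gamma_k=\delta/(\sigma^2+E_k)$ and $E_{k+1}=\mathcal E(\gamma_k)$, it iterates
$$\rho^k=\frac{y_0-Xm^k+E_k\rho^{k-1}}{\sigma^2+E_k},\qquad b^k=\gamma_km^k+X^{\mathsf T}\rho^k,\qquad m^{k+1}=f_{\gamma_k}(b^k,\eta).\tag{B.3}$$

We use state evolution for Lipschitz denoisers [JM13, BMN20] in the following form. For fixed $k$, the empirical law of $(\theta_i,z_i,\eta_i,b_i^0,\dots,b_i^k)$ in each block converges in $W_2$, in probability. In the limit,
$$b^l=\gamma_l\theta+W(\gamma_l),\qquad\text{and}\qquad\tfrac1p\langle\rho^k,\rho^l\rangle\to\gamma_{k\wedge l},\tag{B.4}$$
where $W$ is an independent scalar Brownian motion. The general covariance is $\gamma_k\gamma_l(\sigma^2+\mathbb E[(\theta-m^k)(\theta-m^l)])/\delta$. It reduces to $\gamma_{k\wedge l}$ by induction, because the expectation equals $E_{k\vee l}$ for posterior means.

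**Lemma B.3.** *Suppose $E=\mathcal E(\delta/(\sigma^2+E))$ has a unique solution. Then $E_k\downarrow E$, and the mean square error of $\theta$ per coordinate tends to $E$. Moreover,*
$$p^{-1/2}\big\|(f_{\gamma_k},f^z_{\gamma_k})(b^k,\eta)-\mathbb E[(\theta,z)|D,\eta]\big\|\to0$$
*in probability, as $p\to\infty$ and then $k\to\infty$.*

*Proof.* Monotonicity of the recursion gives $E_k\downarrow E$.

In Lemma B.2 at $\gamma=0$, the limiting objective has derivative $\frac\delta2(1/u-\sigma^2-\mathcal E(\delta u))$. This is positive at the left end of $\mathcal U$ and negative at the right end. The unique maximizer is therefore $u=1/(\sigma^2+E)$.

Add an observation of $\theta$, or of $z$, with precision $\alpha I$. By convexity, the mean square error of that vector at $\alpha=0$ is at least $2/\alpha$ times the drop in entropy. Apply Lemma B.2 and let $\alpha\downarrow0$. By the envelope theorem, the limit inferior of this error is at least its scalar value at $\gamma=\delta/(\sigma^2+E)$.

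By (B.4), AMP attains this value. Projecting its estimates on a ball of radius $3\sqrt p$ turns convergence in probability into convergence in mean. The claims follow from Pythagoras' identity. ∎

## Appendix C: Proofs for the mean square error

### C.1 Proof of Theorem 2

**Step 1: Large $\tau$.** Let $r=\min J$, and take $A=0$. W.h.p., the difference $v$ of $\theta$ and a replica satisfies $\|v\|^2\le8p$ and $\|Xv\|^2\le8n/\tau$. There are at most $C^p$ integer vectors satisfying the first bound. Each one with $\|v\|^2\ge rp$ satisfies the second with probability at most $(8e/(r\tau))^{n/2}$.

For a large constant $\tau_1$, a union bound and uniform integrability give $\limsup\mathsf{mmse}(0,\tau_1)\le r/2$. By monotonicity, we may assume $\tau\in[\sigma^{-2},\tau_1]$.

**Step 2: Passing to a limit.** Suppose the measure in the theorem stays bounded below along a sequence. Pass to a subsequence on which $\tau$ converges and the convex functions $F_0,F_n$ converge locally uniformly to $h,F$. By Lemma B.2,
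$$F(\gamma)=\max_{u\in\mathcal U}\{h(\gamma+\delta u)-\delta L(u)\}.$$
By Theorem 1, $e^{x/8}|h'(x)|$ is non-increasing on $[1,\infty)$, at points of differentiability.

Derivatives of convex functions converge almost everywhere. The reverse Fatou lemma therefore gives a point $\gamma\in(0,1)$ at which $F$ is differentiable and $E:=-2F'(\gamma)\in J$.

Let $u$ be a maximizer at $\gamma$. The convex function $h(\cdot+\delta u)-\delta L(u)$ touches $F$ from below at $\gamma$, so $h'(\gamma+\delta u)=-E/2$. The derivative of the objective at $u$ is then $\frac\delta2(1/u-1/\tau-E)$. Since $0<E<1$, the point $u$ is not an endpoint of $\mathcal U$. We conclude that
$$1/u-1/\tau=E\in J.$$

**Step 3: No such maximizer exists.** At an interior maximizer, $h$ is touched from above by a smooth function. So it is differentiable there, with $-2h'(\gamma+\delta u)=E$. Since $E\in J$, we have $\delta u\ge\delta/(\sigma^2+E)>8$.

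For almost every small $w>0$, the derivative of the objective at $u+w$ is therefore at least
$$\frac\delta2\Big(\frac1{u+w}-\frac1\tau-Ee^{-\delta w/8}\Big)=\frac{\delta w}2\Big(\frac{\delta E}8-\frac1{u^2}\Big)+O(w^2).$$
This is positive, because $u^{-2}\le(\sigma^2+E)^2<\delta E/8$. That contradicts maximality. ∎

### C.2 Proof of Remark 4.3

In the original model, reveal the locations and values of the coordinates outside $[-M,M]$. In the truncated model, reveal an independent random set of coordinates of the same density. After subtracting the known coordinates, the two experiments coincide. Each revelation costs entropy $o_M(1)\,p$. So the two functions $F_0$ differ by $o_M(1)$, uniformly in $A$ and $\gamma$.

Appendices B.1–B.2 and Steps 1–2 apply unchanged to the truncated prior, with $\tau_1$ independent of $M$. If the claim failed for arbitrarily large $M$, we could take a further limit of the objects $(h,\tau,\gamma,u)$ as $M\to\infty$. This limit would contradict Step 3. The proof of Theorem 3 in Appendix D.2 then applies with the given $J$. ∎

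### C.3 Proof of Proposition 4.1

Let $\mathsf m(x)$ be the scalar mean square error at precision $x$. We first show that
$$\lim_{x\to\infty}|\mathsf m'(x)|/\mathsf m(x)=1/8.\tag{C.1}$$
Put $K=1+x$ and $w=Y/K$. The posterior is proportional to $e^{-K(k-w)^2/2}$. Call its normalization $\vartheta(w)$ and its variance $V(w)$; both are $1$-periodic. The density of $w$ is proportional to $e^{-Kw^2/2x}\vartheta(w)$.

Write $w=\frac12+\zeta/K$ modulo $1$, with $|\zeta|\le K/2$. Then
$$e^{K/8}\vartheta\to2\cosh(\zeta/2),\qquad V\to\tfrac14\operatorname{sech}^2(\zeta/2).$$
These quantities are bounded by $Ce^{|\zeta|/2}$ and $Ce^{-|\zeta|}$ respectively. Dominated convergence gives
$$\frac{\mathbb EV^2}{\mathbb EV}\to\frac{\int\operatorname{sech}^3}{4\int\operatorname{sech}}=\frac18.$$

Choose $s'\in(s,32)$, and $x_0$ such that $|\mathsf m'|\le4\mathsf m/s'$ on $[x_0,\infty)$. Consider a fixed point of $E\mapsto\mathsf m(t+\delta/(\sigma^2+E))$.

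- If the argument of $\mathsf m$ is at least $x_0$, the slope there is at most $4\delta E/(s'(\sigma^2+E)^2)\le s/s'<1$.
- Otherwise the slope is at most $V_0\delta/\mathsf m(x_0)$, which is below $1$ for small $\sigma$.

Since every fixed point has slope below $1$, the fixed point is unique. It is then continuous and strictly decreasing in $t$. Apply Lemma B.3 with $t_i=t$ and $t_0=0$. ∎

## Appendix D: Proofs of the lower bounds for samplers

### D.1 Tracking implies insensitivity

The following lemma compares two innovation processes, as in the drift proof of Talagrand's transport inequality.

**Lemma D.1.** *Let $H(\cdot)$, $t$ and $\gamma$ be functions of $X$, with $\gamma\le\gamma_p\to0$. Let $Z$ be an extra observation with precision $\gamma I$, and put $\tilde m(s)=\mathbb E[\theta|\mathcal F_s,Z]$. Then, for every $\Phi$,*
$$\limsup_p\tfrac1p\mathbb E\|\tilde m(t)-m(t)\|^2\le\mathsf{Err}(\Phi).$$

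*Proof.* Set $\beta(s)=-\int_t^{s\vee t}H(\tilde m-m)$. Then $B+\beta$ agrees with $B$ up to time $t$. After time $t$ it is the innovation process of the enlarged filtration, so its increments are independent of $(\mathcal F_t,Z)$.

Duncan's identity [Dun70] says that mutual information is half the integrated filtering error. Conditionally on $X$, it gives
$$\mathbb E\|\beta\|_{\rm CM}^2=2\,\mathsf I(\theta;\mathcal F_T|\mathcal F_t)-2\,\mathsf I(\theta;\mathcal F_T|\mathcal F_t,Z)\le2\,\mathsf I(\theta;Z|\mathcal F_t)\le\gamma_pp.$$
Thus $\|\beta\|_{\rm CM}\le a\sqrt p$ w.h.p., for every $a>0$.

Let $\Psi$ be the projection of $\Phi(D,B+\beta)$ on the ball of radius $2\sqrt p$. This ball contains $\theta$ w.h.p., so $\limsup\mathbb E\|\Psi-\theta\|^2/p\le\mathsf{Err}(\Phi)$. The orthogonal projection $\mathbb E[\cdot|\mathcal F_t,Z]-\mathbb E[\cdot|\mathcal F_t]$ sends $\Psi$ to $0$ and $\theta$ to $\tilde m(t)-m(t)$. Apply it to $\theta-\Psi$. ∎

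### D.2 Proof of Theorem 3

For any integer-valued variable and any $\lambda>0$, Gibbs' inequality and Poisson summation give
$$\mathsf{Ent}\le\lambda\operatorname{Var}+\log\sum_{k\in\mathbb Z}e^{-\lambda k^2}.\tag{D.1}$$
We have $\mathsf I(\theta;D)\le\frac n2\log(1+\sigma^{-2})$, so $\mathsf{Ent}(\theta|D)\ge0.917p$ for large $p$. With $\lambda=2$, the last term of (D.1) is below $0.241$. Hence
$$\mathsf{mmse}(0,\sigma^{-2})\ge1/3.\tag{D.2}$$

The assumptions also imply $\delta<1$. Suppose that $\mathsf{Err}(\Phi)<E_2-E_1$ for some $J=[E_1,E_2]\subset(E_-,E_+)$.

The function $t\mapsto\mathbb E\|\theta-m(t)\|^2/p$ is continuous. It exceeds $E_2$ at time $0$. For large $p$ it is below $E_2$ at time $T$, because $\Phi(D,B)$ is $\mathcal F_T$-measurable. Choose $t$ at which it equals $E_2$.

By Theorem 2 and monotonicity, adding precision $\gamma_pI$ for some $\gamma_p\to0$ brings the error below $E_1$. Therefore $\mathbb E\|\tilde m(t)-m(t)\|^2/p\ge E_2-E_1$. This contradicts Lemma D.1. ∎

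### D.3 Proof of Corollary 4.2

We use the notation of [MW23, Theorem 1], and put $\kappa=C_1\sqrt\Delta+\varepsilon_1+\varepsilon_2+\varepsilon_3$. Let $A_j\sqrt N$ be the distance between $y(j\Delta)$ and the Euler iterate driven by $B+\beta$.

As long as $A_{j-1}\le r_{j-1}$, their assumptions (A1)–(A3) give
$$A_j\le(1+C_2\Delta)A_{j-1}+\kappa\Delta+\|\beta(j\Delta)-\beta((j-1)\Delta)\|/\sqrt N.$$
The total variation of $\beta$ is at most $a\sqrt{Tp}$. For small $a$, induction yields $A_j\le\kappa e^{C_2j\Delta}/C_2<r_j$, simultaneously for all $\beta$. So w.h.p. the output is within $2\kappa e^{C_2T}\sqrt p\le\xi\sqrt p$ of $m(T)$.

Their bound also contains the term $W_2(\mu_D,\operatorname{Law}(m(T)|D))/\sqrt p\le\xi$. Comparing second moments gives $\limsup\mathbb E\|\theta-m(T)\|^2/p\le2\xi$. Since the output is bounded, $\mathsf{Err}\le(\xi+\sqrt{2\xi})^2$. Now apply Theorem 3. ∎

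### D.4 Proof of Theorem 4

Suppose $\mathsf{Err}(\Phi)<\sigma^2/500$. If $c_K$ is small, then so are $\sigma$ and $\delta$, and $\|X\|_{\rm op}\le2$ w.h.p. Put $A(t)=\int_0^tH^{\mathsf T}H$.

**Step 1: Choosing a time.** Let $h_K>0$ be the scalar conditional entropy at precision $K$. If $\|X\|_{\rm op}\le2$ and $A(t)\preceq KI$, the entropy per coordinate, given this value of $X$, is at least
$$h_K-\frac n{2p}\log(1+4\sigma^{-2})\ge h_K/2.$$
By (D.1) with $\lambda=1/\sigma$, the conditional mean square error then exceeds $5\sigma^2$.

Let $t(X)$ be the first time this conditional error equals $5\sigma^2$, or $T$ if there is no such time. When the level is reached and $\|X\|_{\rm op}\le2$, we have $\lambda_{\max}(A(t))>K$. Hence $A(t)\succeq I$.

Apply Lemma B.1 with $k=0$, treating $X$ as part of the deterministic linear map. We can add precision $\gamma(X)I$, with $\gamma(X)=o(1)$, so that $d_0=o(1)$ uniformly in $X$. Let $M(X)$ be the resulting error.

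Let $\mathcal A$ be the event that $\|X\|_{\rm op}\le2$, the level is reached, and $M(X)\ge4.99\sigma^2$. This event depends only on $X$. By Markov's inequality and Lemma D.1,
$$\mathbb P(\mathcal A^c)\le\tfrac1{2500}+\tfrac15+o(1).$$
From now on we condition on $\mathcal A$.

**Step 2: Replicas carry information about $X$.** Take $k$ replicas, with $k$ fixed. Put $V=[\theta^1,\dots,\theta^k]\,O$, where the $k-1$ columns of $O$ are orthonormal and orthogonal to the all-ones vector. Then $V^{\mathsf T}V/p-M(X)I\to0$ in probability. Since $y_0$ is an estimator of $X\theta$, we also have $\mathbb E\|XV\|_F^2\le(k-1)\sigma^2n$.

Let $\lambda=0.8/\sigma^2$, and define
$$\mathcal L=-\frac\lambda2\|XV\|_F^2+\frac n2\log\det(I+\lambda V^{\mathsf T}V/p).$$
For fixed $V$, $e^{\mathcal L}$ has mean $1$ under the unconditional law of $X$. The Donsker–Varadhan inequality and Fatou's lemma give
$$\mathsf I(V;X)+\log2\ge\mathbb E\mathcal L\ge\frac{(k-1)n}2\big(\log4.992-0.8-o(1)\big)\ge20.1\,(k-1)\sigma^2p.$$

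**Step 3: Replicas have too little entropy.** Fix a coordinate $i$, and let $N_a$ count the replicas equal to $a$ there. A non-negative integer variable with mean $\mu$ has entropy at most $2\sqrt\mu$. Since $\mathbb EN_a=k\pi_\Theta(a)$, the counts have total entropy at most $C\sqrt k$.

Given the counts, the order of the values is uniform, whether or not we condition on the observations. Therefore
$$\mathsf{Ent}(\theta_i^1,\dots,\theta_i^k)\le C\sqrt k+k\,\mathsf{Ent}(\theta_i\,|\,X,\text{observations}).$$
Sum over $i$, and apply Theorem 1 for each $X\in\mathcal A$. This gives
$$\mathsf I(V;X)\le(C\sqrt k+20k\sigma^2)\,p.$$
For large $k$, this contradicts Step 2. ∎

## Appendix E: Proof of Theorem 5

Write $\ell=\log(1/\sigma)$, $s=\delta/\sigma^2\in[1,c\ell]$ and $\kappa=1/(2V_0)$. Throughout, $c$ and $\sigma$ are small enough. At time $t$, the statistic $\eta(t)=\int_0^tH\,\mathrm dy$ is sufficient and has the form studied in Appendix B.3. Let $x_i$ denote the columns of $X$.

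We first show that state evolution has a unique fixed point at every time. We then prove a local stability estimate and use it to build the oracle.

### E.1 The scalar problem

In stages 2 and 3, let $U$ be the union of the blocks not yet started. The block being observed in stage 2 is called *active*. For $j\in\{1,2\}$ and $\gamma\le s$, call $(b,\eta_i)$ *$j$-regular* if $i$ is not in the active block and
$$|z_i|,\ |b-\gamma z_i|\le\frac{j\ell}{20},\qquad|u_i-\Lambda z_i|\le\frac{j\Lambda}8,\qquad|w_i-t_i\theta_i|\le\frac{jt_i}8.$$

As $\Lambda\to\infty$, the law (B.2) converges together with its moments, uniformly over $2$-regular parameters. On finished blocks the limit is a point mass. On $U$, the limit puts $x$ on $z_i$ and $z_i\pm1$, with relative weights
$$1\qquad\text{and}\qquad\frac\varepsilon{1-2\varepsilon}\,e^{\pm(b-\gamma z_i-z_i)-(1+\gamma)/2}.$$
Define
$$\varphi(\zeta,z)=\frac{2\varepsilon}{1-2\varepsilon}\,e^{-(1+\gamma)/2}\cosh(\bar\zeta-\bar z),$$
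where bars denote clipping to $[-\ell/10,\ell/10]$. Then $\varphi\le\sigma^{1.7}$, and $\varphi$ is $\sigma^{1.7}$-Lipschitz in $\zeta$. The variance of the three-point law is within $2\varphi^2$ of $\varphi$.

We can therefore fix $\Lambda$ so large that, for all $2$-regular parameters,
$$\big|\partial_bf_\gamma-\varphi(b-\gamma z_i,z_i)\mathbf 1_{i\in U}\big|\le\sigma^3,\qquad|f_\gamma-z_i|\,\mathbf 1_{i\in U}\le\sigma.\tag{E.1}$$

Now let $b=\gamma\theta_i+\sqrt\gamma\,G$, so that $|b-\gamma z_i|\le\gamma+\sqrt\gamma|G|$. By Gaussian tail bounds, a random coordinate fails to be $1$-regular with probability at most $2\sigma^4$, once $c$ is small and $\Lambda$ is large. Moreover $b-\gamma z_i=\sqrt\gamma\,G$ unless $e_i\ne0$. In stages 2 and 3 this gives
$$|\mathcal E'(\gamma)|\le C\sigma^{3.4},\qquad\mathcal E(\gamma)\ge\frac{|U|}p\,\mathbb E\varphi(\sqrt\gamma\,G,z_1)-2\sigma^3.\tag{E.2}$$
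The state evolution map then has slope at most $Cs\sigma^{1.4}<1$.

In stage 1, revealing $z$ can only decrease the error. Restricting to the event $\theta_i=e_i=0$ gives
$$\mathcal E(\gamma)\ge\tfrac16\,\mathbb E\big[\varphi(\sqrt\gamma\,G,0);\ \sqrt\gamma|G|\le\ell/10\big]\ge\varepsilon/6.$$
Every fixed point therefore has $\gamma\le6\delta/\varepsilon\le\kappa$, and slope at most $V_0\gamma\le1/2$.

So the fixed point is unique at every time. From now on, $E$ and $\gamma=\delta/(\sigma^2+E)$ denote this fixed point, and $f=f_\gamma$. It is continuous in $t$. By Dini's theorem, $E_k\downarrow E$ uniformly on $[0,T]$.

### E.2 Local stability

Let $R=X^{\mathsf T}X/\sigma^2-\gamma I$. Perturbed side information $\eta'$ always has $w_i'=0$ on $U$.

**Lemma E.1.** *There is $k_0$ such that, for each $t$ and each $k\ge k_0$, the following holds w.h.p. Let $b,b'$ be within $\sigma^3\sqrt p$ of $b^k$, and let $\eta'$ be within $\sigma^3\sqrt p$ of $\eta(t)$. Let $\mathcal D$ be diagonal, with $\mathcal D_i$ the average of $\partial_bf(\cdot,\eta_i')$ between $b_i$ and $b_i'$. Then $\mathcal D^{-1}+R\succeq\kappa I$.*

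*Proof.* We always have $\mathcal D^{-1}\succeq2\kappa I$. This settles stage 1, where $\gamma\le\kappa$.

In the other stages, put $\rho=\rho^k$. Let $\mathcal S$ be the set of coordinates at which at least one of the following occurs:

- $(b_i^k,\eta_i)$ is not $1$-regular;
- $|m_i^k-f(b_i^k,\eta_i)|>\sigma$;
- one of $b_i,b_i',\eta_i'$ differs from its reference value by more than $\sigma$.

By (B.4), $|\mathcal S|\le7\sigma^4p$ w.h.p. if $k_0$ is large.

Off $\mathcal S$, the whole segment from $b_i$ to $b_i'$ is $2$-regular. For $i\in U\setminus\mathcal S$ and $b''$ on that segment, (B.3) and (E.1) give $|b''-\gamma z_i-\langle x_i,\rho\rangle|\le\sigma^{0.9}$. Hence
$$\mathcal D_i\le\varphi(\langle x_i,\rho\rangle,z_i)\mathbf 1_{i\in U}+2\sigma^{2.6}\qquad(i\notin\mathcal S).\tag{E.3}$$

We need three estimates, each valid w.h.p. along with $\|X\|_{\rm op}\le2$.

**(a)** Every $7\sigma^4p$-sparse vector $a$ satisfies
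$$\big|\|Xa\|^2-\delta\|a\|^2\big|\le\sigma^{1/2}\delta\|a\|^2.$$
This is the usual restricted isometry bound, whose relative error here is $C\sqrt{\sigma^4\ell/\delta}$.

**(b)** Every set of at most $7\sigma^4p$ coordinates satisfies $\sum_i\langle x_i,\rho\rangle^2\le\sigma^3\|\rho\|^2$. Indeed, by (B.4), $\|\rho\|^2/p\to\gamma_k$, and the limiting law of $\langle x_i,\rho\rangle$ is that of $\gamma_k(\theta-m^k)+W(\gamma_k)$. Its $L^{10}$ norm is at most $C\sqrt{\gamma_k\ell}$. Hölder's inequality bounds the sum by $C\gamma_k\ell\sigma^{3.2}p$.

**(c)** Simultaneously for all $\|\tilde\rho\|^2\le2sp$ and all unit $v\in\mathbb R^n$, the sum
$$\sum_{i\in U}\varphi(\langle x_i,\tilde\rho\rangle,z_i)\langle x_i,v\rangle^2$$
is within $\sigma^{2.5}$ of its expectation.

To prove (c), first fix $(\tilde\rho,v)$. By Bernstein's inequality, a deviation of $\sigma^{2.5}/2$ has probability at most $2e^{-c'\sigma^{1.6}p}$. A $\sigma^5$-net for $(\tilde\rho/\sqrt p,v)$ has at most $e^{C\sigma^2\ell^2p}$ points, so a union bound applies on the net.

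Moving $v$ to the net changes the sum by $O(\sigma^5)$. Moving $\tilde\rho$ changes $\langle x_i,\tilde\rho\rangle$ by more than $\sigma$ on at most $4\sigma^8p$ coordinates. By (a), these contribute at most $2\delta\sigma^{1.7}$, and the others contribute at most $4\sigma^{2.7}$. The expectation changes by $O(\sigma^5)$. This proves (c).

Now fix $a\in\mathbb R^p$, and suppose first that $a_{\mathcal S}\ne0$. Put $v=Xa_{\mathcal S}/\|Xa_{\mathcal S}\|$. By (a) and (b), $\alpha=\langle\rho,v\rangle/\|\rho\|$ satisfies $\alpha^2\le2\sigma^3/\delta\le2\sigma$. Decomposing $v$ along $\rho$, the expectation in (c), evaluated at $(\rho,v)$, is at most
$$\frac{|U|}p\,\mathbb E_{G,z_1}\varphi(\|\rho\|G/\sqrt p,z_1)+\sigma^{1.7}\alpha^2.$$
For large $k_0$, $\|\rho\|/\sqrt p$ is within $\sigma$ of $\sqrt\gamma$.

For $i\notin\mathcal S$, let $\tilde{\mathcal D}_i=(\mathcal D_i^{-1}-\gamma-\kappa)^{-1}$, so that $0<\tilde{\mathcal D}_i\le\mathcal D_i+C\ell\sigma^{3.4}$. Combining (E.2), (E.3) and (c), we obtain
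$$\sum_{i\notin\mathcal S}\tilde{\mathcal D}_i\langle x_i,v\rangle^2\le E+\sigma^{2.3}.$$

Use $\|Xa\|^2/\sigma^2\ge2\langle q,Xa\rangle-\sigma^2\|q\|^2$ with $q=Xa_{\mathcal S}/(\sigma^2+E)$, and minimize over the coordinates outside $\mathcal S$. This gives
$$\begin{aligned}\langle a,(\mathcal D^{-1}+R-\kappa I)a\rangle&\ge(\kappa-\gamma)\|a_{\mathcal S}\|^2+2\langle q,Xa_{\mathcal S}\rangle-(\sigma^2+E+\sigma^{2.3})\|q\|^2\\&\ge(\kappa-2\sigma^{0.3}\gamma)\|a_{\mathcal S}\|^2\ge0.\end{aligned}$$
If $a_{\mathcal S}=0$, the same computation applies with $q=0$. ∎

### E.3 The oracle

Define the residual
$$\mathcal R(b,\eta')=b+Rf(b,\eta')-X^{\mathsf T}y_0/\sigma^2.$$
Put $\lambda=5/\sigma^2$ and $S=\lambda I-R$, so that $\sigma^{-2}I\preceq S\preceq6\sigma^{-2}I$ w.h.p.

On input $\eta'$, the oracle runs $k$ steps of AMP. It then repeats $k'$ times the update
$$b^++\lambda f(b^+,\eta')=Sf(b,\eta')+X^{\mathsf T}y_0/\sigma^2,$$
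which is solved for $b^+$ coordinatewise. It returns $\hat m=(f,f^z)(b,\eta')$.

In the variable $b+\lambda f(b,\eta')$, the update multiplies differences by $S(\mathcal D^{-1}+\lambda I)^{-1}$. On the ball of Lemma E.1 we have $\mathcal D^{-1}+\lambda I\succeq S+\kappa I$. So the update contracts the norm $\|S^{-1/2}\cdot\|$ by the factor $(1+\kappa\sigma^2/6)^{-1}$. It displaces this variable by $-\mathcal R$. Consequently, on that ball,
$$\|b-b'\|\le C_\sigma\|\mathcal R(b,\eta')-\mathcal R(b',\eta')\|.\tag{E.4}$$

By (B.3) and (B.4), for $l\ge k$, both $\|\mathcal R(b^l,\eta)\|$ and $\|b^l-b^k\|$ are w.h.p. at most $o_k(1)\sqrt p$. The term $o_k(1)$ is uniform in $t$. Fix $k$ large.

The first $k$ AMP steps are Lipschitz in $\eta'$. So there is $r_1>0$, independent of $t$, with the following property. For all $\|\eta'-\eta(t)\|\le r_1\sqrt p$, the updates stay in the ball and converge geometrically to a zero $b_*(\eta')$ of $\mathcal R$.

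By (E.4), $b_*$ is Lipschitz in $\eta'$, and $\|b_*(\eta)-b^l\|\le o_l(1)\sqrt p$. Let $\bar m(t)=\mathbb E[(\theta,z)|\mathcal F_t]$. Lemma B.3 now shows that, for every $\epsilon>0$, there is $k'$ such that for each $t$, w.h.p.,
$$\|\hat m(\eta',t)-\bar m(t)\|\le\epsilon\sqrt p+C_\sigma\|\eta'-\eta(t)\|\qquad\text{whenever }\|\eta'-\eta(t)\|\le r_1\sqrt p.\tag{E.5}$$
Neither $C_\sigma$ nor $r_1$ depends on $\epsilon$.

### E.4 Completing the proof

The true statistic satisfies $\mathrm d\eta=H(\bar m\,\mathrm dt+\mathrm dB)$. Take $T'$ to be a multiple of $\Lambda$, and a step $\Delta$ dividing $\Lambda$. Starting from $\hat\eta_0=0$, set
$$\hat\eta_{j+1}=\hat\eta_j+H(j\Delta)\big[\Delta\,\hat m(\hat\eta_j,j\Delta)+B((j+1)\Delta)-B(j\Delta)\big].$$
The output is the final $\hat w/(\Lambda+T')$, projected on the ball of radius $2\sqrt p$.

By orthogonality of martingale increments,
$$\mathbb E\Big(\int_0^T\|\bar m(t)-\bar m(\Delta\lfloor t/\Delta\rfloor)\|\,\mathrm dt\Big)^2\le3T\Delta p.$$
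So this integral is at most $\Delta^{1/4}\sqrt p$, outside an event of probability $3T\sqrt\Delta$.

Drive the scheme by $B+\beta$, with $\|\beta\|_{\rm CM}\le a\sqrt p$. By (E.5) at the finitely many grid times and Gronwall's inequality,
$$\max_j\|\hat\eta_j-\eta(j\Delta)\|\le e^{C_\sigma T}\big(T\epsilon+\Delta^{1/4}+a\sqrt T\big)\sqrt p,$$
provided the right side is below $r_1\sqrt p$. This holds simultaneously for all $\beta$, with probability at least $1-3T\sqrt\Delta-o(1)$.

Finally, $w(T)/(\Lambda+T')$ has mean square error $1/(\Lambda+T')$ per coordinate, and the output is bounded. Choose $T'$ large, and then $\epsilon$ and $\Delta$ small. The number of multiplications by $X$ and $X^{\mathsf T}$ does not depend on $p$. ∎

## Appendix F: Proof of Proposition 5.1

Let $r=c'\delta/\log(1/\sigma)$, with $c'$ a small absolute constant. W.h.p., every $rp$-sparse vector satisfies $\|Xv\|^2\ge\delta\|v\|^2/2$, and $\theta$ belongs to
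$$\mathcal T=\{x\in\mathbb Z^p:\|x\|^2\le2p,\ \|y_0-Xx\|\le2\sigma\sqrt n\}.$$

Suppose $x,x'\in\mathcal T$ and $\|x-x'\|^2\le rp$. Then $x-x'$ is $rp$-sparse, so $\|x-x'\|^2\le33\sigma^2p\le rp/4$ when $C$ is large. Hence being within distance $\sqrt{rp}$ is an equivalence relation on $\mathcal T$.

Take two copies of $(\theta,B)$ that are conditionally independent given $D$. By (D.2), their signals lie in different classes with probability at least $1/20$. Color the classes with independent fair signs. Let $\mathcal G_\pm$ be the set of paths $B$ for which some $x$ of color $\pm$ satisfies
$$\sup_{\|\beta\|_{\rm CM}\le a\sqrt p}\|\Phi(D,B+\beta)-x\|<\tfrac12\sqrt{rp}.$$

Suppose $\mathsf{Err}(\Phi)<r/2000$, and take $a$ small. By Markov's inequality, one path lies in $\mathcal G_+$ and the other in $\mathcal G_-$ with probability at least $\frac1{40}-\frac2{500}>\frac1{50}$. So, for some $D$ and some coloring, both sets have Wiener measure at least $1/100$.

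By Gaussian isoperimetry [Bor75], enlarging a set of measure $1/100$ by a Cameron–Martin ball of radius $5$ gives measure above $0.99$. Thus some $B'\in\mathcal G_-$ is within distance $5\le a\sqrt p$ of $\mathcal G_+$. Then $\Phi(D,B')$ is within $\frac12\sqrt{rp}$ of points in two different classes, which is impossible. ∎
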